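# An algorithm to compute the nucleolus of multicommodity shortest path games

Claude

*Autonomous unpublished manuscript*

**Abstract** We study cooperative games whose players are the arcs of a directed network. A coalition is rewarded for routing up to $k$ commodities, each with its own origin and destination. On each arc it pays a non-decreasing, concave, piecewise linear function of the total load. The shortest path game is the case of one commodity and linear costs. We show that for every fixed $k$ the nucleolus can be computed in polynomial time, whether or not the core is empty. The exponent is $O(k\log k)$, and it cannot be $o(k)$ under the Exponential Time Hypothesis. If each commodity has its own arc costs, the problem is NP-hard for three commodities. The algorithm comes from a general theorem: given a $(\min,+)$ circuit that computes the minimum excess of a monotone game on non-negative payoff vectors, the nucleolus can be found in time polynomial in the size of the circuit.

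**Keywords** Cooperative games · Shortest path games · Nucleolus · Network design

## 1 Introduction

In a shortest path game [13] a set of arcs earns a reward if it can carry one shipment from $s$ to $t$, and it pays for the cheapest route that it owns. Baïou and Barahona [3] studied the computation of the nucleolus of this game, as a measure of the importance of each link in a logistics or communication network. Such a network normally serves several origin-destination pairs, and a link may be important precisely because it is shared. The nucleolus is not additive, so the pairs cannot be treated one at a time. Even finding a coalition of minimum excess becomes a fixed-charge network design problem. With zero routing costs this contains the directed Steiner network problem, which Feldman and Ruhl [12] solved for a fixed number of pairs.

We prove three results.

- If every player owns one arc, the nucleolus of a game with $k$ commodities and concave piecewise linear costs of the total load can be computed in time $(kn)^{O(k\log k)}L^{O(1)}$. Here $n$ is the number of nodes and $L$ is the input length (Theorem 14). This covers sums of $k$ shortest path games with common costs, and directed Steiner network games. We know of no earlier polynomial algorithm even for a sum of two shortest path games.
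- For any monotone game, a $(\min,+)$ circuit for the minimum excess on non-negative vectors gives the nucleolus in time polynomial in the size of the circuit (Theorem 10).
- The exponent above is optimal up to the factor $\log k$, under the Exponential Time Hypothesis (ETH). The problem is NP-hard for a sum of three shortest path games with different cost vectors. It is also NP-hard for a single shortest path game whose players may own three arcs (Theorem 13).

The last statement concerns the ownership model of [13], whose complexity was raised in [2]. Our algorithms use the ellipsoid method.

Earlier work on path games treats one pair of terminals. The least core was studied in [2], and the nucleolus in [3,11]. For unit-capacity flow games with public arcs see [19]. The closest general result is due to Könemann and Toth [17]. They compute the nucleolus from a dynamic program for the minimum excess, provided that every solution of the program maps to the incidence vector of a coalition. Routing recursions do not have this property, since they build walks and may count an arc many times. Repetitions do not change the minimum excess. They matter in the later linear programs for the nucleolus, where one needs a best coalition outside a given subspace. For the family of simple directed paths, avoiding a subspace is NP-hard [17, Lemma 2]. Our main observation is that repetitions do no harm for the subspaces and payoff vectors that arise from a monotone game.

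To build the circuit we use a recursive decomposition of $k$ shortest paths, of width bounded in terms of $k$. Decompositions of this type were obtained for the directed disjoint shortest paths problem by Amiri [1] and by Cao, Qi and Wang [5]. For undirected unweighted graphs see [4,7,8]. We include a proof of the version that we need, based on region growing [14,18].

Section 2 contains the definitions. Section 3 gives a circuit for the minimum excess. Section 4 describes the linear programs that define the nucleolus, and Section 5 solves them from a circuit. Section 6 has the lower bounds, and Section 7 the running time.

## 2 Preliminaries

Let $G=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs. Parallel arcs are allowed, and paths are simple. For a vector $x$ we write $x(S)=\sum_{a\in S}x(a)$.

A *game* on a set $N$ of players is a function $\mathbf v:2^N\to\mathbb R$ with $\mathbf v(\emptyset)=0$. It is *monotone* if $\mathbf v(S)\le \mathbf v(T)$ for $S\subseteq T$. The *excess* of a coalition $S$ is $e(x,S)=x(S)-\mathbf v(S)$, and the *minimum excess* is
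$$\varphi(x)=\min_{S\subseteq N}e(x,S).$$
An *allocation* is a vector with $x(N)=\mathbf v(N)$. The *core* is the set of allocations with $\varphi(x)=0$.

### 2.1 Multicommodity games

The players form a set $N\subseteq A$. The remaining arcs, if any, are public. Each arc $a$ has a cost function $g_a$ with $g_a(0)=0$. For $y>0$, the value $g_a(y)$ is the minimum of a given list of functions $f+cy$, with rational $f,c\ge0$. Thus fixed charges are allowed, and $g_a$ is non-decreasing and subadditive.

There is also a list of *contracts*. A contract has a rational reward $r$ and at most $k$ commodities $(s_i,t_i,q_i)$, with $s_i\ne t_i$ and a rational demand $q_i>0$. A *routing* of the contract consists of an $s_it_i$-path $P_i$ for each commodity. Its cost is
$$\sum_{a\in A}g_a\Big(\sum_{i:\,a\in P_i}q_i\Big).$$
The value $\mathbf v(S)$ is the maximum of reward minus cost, over all contracts and all routings inside $S\cup(A\setminus N)$. It is zero if no routing is profitable. We assume $\mathbf v(\emptyset)=0$, and we call this monotone game a *$k$-commodity game*. In asymptotic bounds we take $k\geq2$.

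For example, let $c\geq 0$ be a cost vector, and let $\operatorname{dist}_S$ be the distance in $(V,S)$. The *sum of $k$ shortest path games* is
$$\mathbf v(S)=\sum_{i=1}^k\max\{0,\;r_i-\operatorname{dist}_S(s_i,t_i)\}. \tag{1}$$
It is obtained with $N=A$, unit demands, $g_a(y)=c(a)y$, and one contract for each non-empty set of pairs. Pure fixed charges give Steiner network games.

Public arcs allow two standard reductions. A node that is a player is split into an arc. An undirected edge $uw$ becomes an arc $(u',w')$, with free public arcs from $u$ and $w$ to $u'$, and from $w'$ to $u$ and $w$.

### 2.2 Circuits

A *$(\min,+)$ circuit* is an acyclic circuit whose inputs are rational constants and variables $x(a)$, $a\in N$. Each gate takes the minimum or the sum of two values. The size of the circuit includes $|N|$ and the encoding length of the constants.

Every gate has a finite set of *terms*. An input is its own only term. A minimum gate takes the union of the two sets of terms, and a sum gate takes all pairwise sums. So a term is an affine function $z\cdot x-\gamma$ with $z\in\mathbb Z_+^N$, and a gate computes the minimum of its terms. The terms of the circuit are those of its output. The *support* of a term is $\{a: z(a)>0\}$.

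### 2.3 Linear programming

We use the following result from [15, Chapter 6]. Suppose that a polyhedron is defined by rational inequalities of polynomially bounded encoding length, and that its separation problem can be solved in polynomial time. Then one can optimize a linear function over it, and find its affine hull, in polynomial time.

## 3 The minimum excess

In this section we construct a circuit for the minimum excess of a $k$-commodity game.

### 3.1 A change of lengths

We start with the usual linearization of a concave cost.

**Lemma 1** *Given a routing with arc set $B$, there are positive lengths on $B$ and a routing of no larger cost whose paths are shortest paths in $(V,B)$.*

*Proof* For $a\in B$ let $f_a+c_ay$ be a function of the list that attains $g_a$ at the current load. The current cost is $f(B)+\sum_iq_i\,c(P_i)$. Give $a$ the length $c_a+\delta$, and let $P_i'$ be a shortest $s_it_i$-path in $(V,B)$. For small $\delta>0$ we have $c(P'_i)\le c(P_i)$. Since $g_a(y)\le f_a+c_ay$ for all $y\ge0$, the new cost is at most $f(B)+\sum_iq_i\,c(P_i')$. □

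### 3.2 A decomposition of $k$ shortest paths

Let $P_1,\dots,P_k$ be shortest paths for positive lengths $\ell$, and let $\Omega$ be the set of their arcs. For $a,b\in\Omega$ set $d(a,a)=0$ and
$$d(a,b)=\min\{\ell(\Omega),\ \ell(a)+\operatorname{dist}(\text{head of }a,\ \text{tail of }b)\}\quad\text{if }a\ne b.$$
The function $d$ satisfies the triangle inequality, and it is positive on distinct arcs. It need not be symmetric.

A *step* is a pair $(a,b)$ of consecutive arcs of some $P_i$, counted once for each such path. Its length is $d(a,b)$. If $a$ precedes $b$ on $P_i$, then the steps between them have total length $d(a,b)$.

For $B\subseteq\Omega$, a *piece* of $B$ is a maximal non-empty sub-path of some $P_i$ contained in $B$. Let $\pi(B)$ be the number of pieces, summed over the $k$ paths. On each path the pieces of $B$ and of $\Omega\setminus B$ alternate, so
$$\pi(\Omega\setminus B)\le\pi(B)+k. \tag{2}$$

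**Lemma 2** *Let $\mu:\Omega\to\mathbb Z_+$ have total weight $\tau$, with $\mu(a)<2\tau/3$ for all $a$. There is a set $T\subseteq\Omega$ with*
$$\tau/6\le\mu(T)\le5\tau/6\qquad\text{and}\qquad\pi(T)\le 9k+8k\ln(\tau+1).$$

*Proof* Define the balls $O(p,\rho)=\{a: d(p,a)\le\rho\}$ and $I(p,\rho)=\{a:d(a,p)\le\rho\}$. Let $R$ be the smallest number such that, for some arc $o$, both $O(o,R)$ and $I(o,R)$ have weight at least $2\tau/3$. Then $R>0$.

Call $p$ *outward* if $\mu(O(p,\rho))<2\tau/3$ for all $\rho<R$, and *inward* otherwise. By the choice of $R$, an inward arc satisfies $\mu(I(p,\rho))<2\tau/3$ for all $\rho<R$.

First we isolate a heavy set with few pieces and small length. For $R\le\rho\le2R$ let $Z_\rho=O(o,\rho)\cap I(o,\rho)$. Its weight is at least $\tau/3$. Let $Q_i$ be the sub-path of $P_i$ from its first to its last arc in $Z_{2R}$, if there is one. By the triangle inequality through $o$, the steps of $Q_i$ have total length at most $4R$.

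Call a step $(a,b)$ of some $Q_i$ *critical* for $\rho$ if
$$d(o,a)\le\rho<d(o,b)\qquad\text{or}\qquad d(b,o)\le\rho<d(a,o).$$
The values of $\rho$ for which this happens have measure at most $2d(a,b)$. Hence some $\rho\in[R,2R]$ has at most $8k$ critical steps. Fix this value and set $Z=Z_\rho$.

Between two consecutive pieces of $Z$ on $P_i$ there is an arc outside $O(o,\rho)$ or outside $I(o,\rho)$. In the first case there is a critical step between the first piece and this arc. In the second case there is one between this arc and the second piece. Thus $\pi(Z)\le9k$. Moreover, the steps with both arcs in $Z$ have total length at most $\Lambda=4kR$.

Next we remove clusters from $Z$. Start with $Y=Z$. While $\mu(Y)>0$, choose $p\in Y$ with $\mu(p)>0$. Suppose that $p$ is outward. Let $\kappa(\rho)$ be the number of steps from $Y\cap O(p,\rho)$ to $Y\setminus O(p,\rho)$. Let $\lambda(\rho)$ be the total length of the steps inside $Y$ that start in $O(p,\rho)$. A step $(a,b)$ is counted by $\kappa$ on an interval of length at most $d(a,b)$, so
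$$W(\rho):=\frac\Lambda\tau+\int_0^\rho\kappa\ \le\ \frac\Lambda\tau+\lambda(\rho)\ \le\ \frac\Lambda\tau+\Lambda .$$
Therefore $\int_0^R\kappa/W=\ln(W(R)/W(0))\le\ln(\tau+1)$, and some $\rho\in[0,R)$ satisfies
$$\kappa(\rho)\le\frac{\ln(\tau+1)}R\Big(\frac\Lambda\tau+\lambda(\rho)\Big). \tag{3}$$
Mark these $\kappa(\rho)$ steps, and remove the *outward cluster* $Y\cap O(p,\rho)$ from $Y$. If $p$ is inward, do the same with directions reversed. This removes an *inward cluster* $Y\cap I(p,\rho)$, and marks the steps entering it from the rest of $Y$.

There are at most $\tau$ clusters, each of weight less than $2\tau/3$. Each step contributes to $\lambda(\rho)$ in (3) for at most one cluster. So at most $2\Lambda\ln(\tau+1)/R=8k\ln(\tau+1)$ steps are marked.

The clusters of one of the two kinds have total weight at least $\tau/6$. By symmetry assume that these are the outward clusters. Take them in order of removal until their union $T$ has weight at least $\tau/6$. Then $\mu(T)\le5\tau/6$.

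Consider a step $(a,b)$ with $a\in T$ and $b\in Z\setminus T$. If $b$ was still in $Y$ when $a$ was removed, the step was marked at that time. Otherwise $b$ belongs to an earlier cluster. That cluster is inward, so the step was marked when $b$ was removed. Thus every piece of $T$ ends where a piece of $Z$ ends, or at a marked step. This gives the bound on $\pi(T)$. □

Let $K$ be the smallest positive integer with $K\ge60k+48k\ln(K+1)$. Then $K=O(k\log k)$.

**Lemma 3** *Every $B\subseteq\Omega$ with $|B|\ge2$ and $\pi(B)\le K$ can be partitioned into two non-empty sets with at most $K$ pieces each.*

*Proof* If $\pi(B)\le K-k$, separate one arc from the rest of $B$. Otherwise let $\mu(a)$ be the number of pieces of $B$ that start with $a$. We have $\mu(a)\le k$ and $59k<\tau\le K$, so Lemma 2 gives a set $T$. Both $B\cap T$ and $B\setminus T$ have positive weight.

Let $T'$ be $T$ or $\Omega\setminus T$. A piece of $B\cap T'$ starts where a piece of $B$ or a piece of $T'$ starts. With (2) we obtain
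$$\pi(B\cap T')\le\mu(T')+\pi(T')\le \tfrac56K+10k+8k\ln(K+1)\le K. \qquad\square$$

### 3.3 The circuit

Fix a contract, and set $x(a)=0$ on the public arcs. A *request* is a triple $(i,u,w)$. It asks for a walk from $u$ to $w$ that carries $q_i$. A *state* is a non-empty multiset of at most $2K$ requests. A state is resolved by applying the following rules recursively.

- **Pay.** If all requests go from $u$ to $w$, choose an arc $a=(u,w)$ and pay $x(a)+g_a(q)$. Here $q$ is the sum of the demands of the requests.
- **Cut.** Replace one request $(i,u,w)$ by $(i,u,u')$ and $(i,u',w)$, provided that the result is a state.
- **Divide.** Partition the state into two states, resolve both, and add the payments.

Let $F_h(\sigma)$ be the least payment that resolves the state $\sigma$ with recursion depth at most $h$. The rules express $F_h$ in terms of $F_{h-1}$ with minima and sums. We omit the entries that have no resolution. Let $\sigma_0$ consist of the requests $(i,s_i,t_i)$, and let $F=F_{m(2K+1)}(\sigma_0)$.

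**Theorem 4** *For a $k$-commodity game of input length $L$, one can construct in time $(kn)^{O(k\log k)}L^{O(1)}$ a $(\min,+)$ circuit that computes $\varphi(x)$ for all $x\ge0$.*

*Proof* The circuit takes the minimum of $0$ and of the values $F-r$ of all contracts. For each contract there are at most $(kn^2+1)^{2K}$ states, and at most $m+2Kn+2^{2K}$ rules apply to a state. This gives the time bound.

A resolution of $\sigma_0$ yields an $s_it_i$-walk for each commodity. Let $S$ be the set of players on these walks, and shorten the walks to paths. Since $x\ge0$ and each $g_a$ is non-decreasing and subadditive, the payment is at least $x(S)$ plus the cost of this routing. Hence $F-r\ge\varphi(x)$. Also $0\ge\varphi(x)$.

Conversely, let $S$ attain $\varphi(x)$. If $\mathbf v(S)=0$, then $\varphi(x)=0$. Otherwise take a contract and a routing that attain $\mathbf v(S)$. By Lemma 1 we may assume that Sub-section 3.2 applies to its paths.

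Starting from $\Omega$, apply Lemma 3 until only single arcs remain. Associate with each set $B$ in this process the state that has one request for each piece of $B$. At most $2K$ cuts and one division transform this state into the states of the two parts of $B$. For a single arc we use the rule Pay.

This resolves $\sigma_0$ within depth $m(2K+1)$. Each arc of $\Omega$ is paid for exactly once, at its full load. Therefore $F-r\le x(S)-\mathbf v(S)$. □

## 4 The nucleolus

In this section and the next, $\mathbf v$ is any monotone game. The nucleolus over a set of allocations is the element whose excesses, sorted in non-decreasing order, form the lexicographically largest vector.

Two versions are in use. In [3] all allocations are allowed, and the result is often called the prenucleolus. Schmeidler [21] requires $x(a)\ge\mathbf v(\{a\})$ for all $a$, assuming that such allocations exist. Our results hold for both versions. The next lemma, whose argument appears in [3, Lemma 5], lets us treat them together.

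**Lemma 5** *The nucleolus over all allocations is non-negative.*

*Proof* Suppose that $x(a)<0$. Then $\varphi(x)<0$, so $N$ does not have minimum excess. Adding $a$ to a coalition lowers its excess, so every coalition of minimum excess contains $a$. A small transfer from every other player to $a$ then increases $\varphi$. □

So we work over a non-empty set
$$X_0=\{x: x(N)=\mathbf v(N),\ x\ge\beta\},$$
where $\beta=0$, or $\beta(a)=\mathbf v(\{a\})$ for all $a$. A coalition $S$ is *fixed* on a polytope if $x(S)$ is constant on it. As long as $X_j$ is not a single point, solve
$$\max\{\epsilon:\ x\in X_j,\ \ e(x,S)\ge\epsilon\ \text{ for all $S$ not fixed on }X_j\}. \tag{4}$$
Let $\epsilon_{j+1}$ be the optimal value, and $X_{j+1}$ the set of optimal vectors $x$. The values $\epsilon_j$ increase strictly, the dimensions decrease strictly, and the last polytope consists of the nucleolus [20].

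Consider a stage $j$ where $X_j$ is not a single point. Let $J$ be the set of players $a$ such that $x(a)$ is not constant on $X_j$. We say that $S$ *splits* $J$ if $\emptyset\ne S\cap J\ne J$. Since $x(J)$ is constant on $X_j$, every coalition that is not fixed splits $J$. The following lemma describes what happens when the converse fails.

**Lemma 6** *Suppose that some coalition that splits $J$ is fixed on $X_j$. Then there is a number $\bar\epsilon$ such that the following hold for every $x\in X_j$.*

*(i) Every coalition that splits $J$ has excess at least $\bar\epsilon$.*

*(ii) For every $b\in J$, some coalition that splits $J$ and does not contain $b$ has excess $\bar\epsilon$.*

*Proof* Let $l\le j$ be the first index such that a coalition splitting $J$ is fixed on $X_l$. The simplex $X_0$ has dimension $|N|-1$, so only $\emptyset$ and $N$ are fixed on it, and $l\ge1$. Set $\bar\epsilon=\epsilon_l$. No coalition splitting $J$ is fixed on $X_{l-1}$, which gives (i).

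Let $\bar x$ be in the relative interior of $X_l$. A defining inequality of $X_l$ that is tight at $\bar x$ is tight on all of $X_l$. In particular, the bounds $x(a)\ge\beta(a)$ with $a\in J$ are not tight at $\bar x$. If $S$ splits $J$ and $i<l$, the inequality $e(x,S)\ge\epsilon_i$ is not tight either, because $\epsilon_i<\epsilon_l$.

Let $\mathcal T$ be the family of coalitions $S$ that split $J$ and have $e(\bar x,S)=\epsilon_l$. These have excess $\epsilon_l$ throughout $X_l$. Their inequalities are the only tight ones that a transfer between two players of $J$ can affect.

If $\mathcal T$ were empty, every small transfer of this type would stay in $X_l$. Then no coalition splitting $J$ would be fixed on $X_l$. So there is some $S\in\mathcal T$.

Suppose that all members of $\mathcal T$ contain $b$, and choose $a\in J\setminus S$. A small transfer from $a$ to $b$ stays in $X_l$ and changes $x(S)$. This contradiction proves (ii). □

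## 5 The nucleolus when the minimum excess is given by a circuit

Now assume that we are given a $(\min,+)$ circuit that computes $\varphi(x)$ for all $x\ge0$.

### 5.1 The terms of the circuit

The first lemma follows the usual comparison between a circuit and the function that it computes, cf. [16].

**Lemma 7** *(i) If $z\cdot x-\gamma$ is a term with support $U$, then $\gamma\le\mathbf v(U)$.*

*(ii) Every coalition $S$ contains a set $T$ with $\mathbf v(T)=\mathbf v(S)$ such that $x(T)-\mathbf v(T)$ is a term.*

*Proof* For (i), let $x$ be zero on $U$ and very large elsewhere. Then $-\mathbf v(U)=\varphi(x)\le-\gamma$.

For (ii), let $T\subseteq S$ be minimal with $\mathbf v(T)=\mathbf v(S)$. Consider the vectors that are positive and very small on $T$, and very large elsewhere. On this open set $\varphi(x)=x(T)-\mathbf v(T)$. There are finitely many terms, so one of them equals this affine function. □

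**Lemma 8** *For rational $x\ge0$, the following problems can be solved in polynomial time.*

*(i) Given $C\subseteq D\subseteq N$, find a coalition $S$ of minimum excess subject to $C\subseteq S\subseteq D$, together with its value.*

*(ii) Given $\alpha\in\mathbb Q^N$ and $b\in N$, find a term of least value at $x$ subject to $z(b)=0$ and $\alpha\cdot z\ne0$, or report that there is none.*

*Proof* To exclude a player from the support, we give its input the empty set of terms.

For (i), exclude the players outside $D$, set $x$ to zero on $C$, and find a least term gate by gate. Let $U$ be its support and $\theta$ its value. By Lemma 7(i), the coalition $U\cup C$ has excess at most $x(C)+\theta$ for the original $x$. By Lemma 7(ii), no feasible coalition has smaller excess. The excess determines the value.

For (ii), exclude $b$ and call $\alpha\cdot z$ the *label* of a term. At each gate we keep a least term. We also keep a least term among those with a different label, if there is one. For any prescribed label, one of these two is a least term avoiding that label.

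At a minimum gate, the two terms can thus be chosen among the four kept at its inputs. At a sum gate, the first term is the sum of the two first terms. A sum with a different label differs in label in at least one summand. So the second term is obtained by adding the first term of one input to the second term of the other. At the output we avoid the label $0$.

The entries of $z$ and the multiplicities of the constants are at most exponential in the number of gates. Hence all numbers have polynomial length. □

### 5.2 A best coalition that is not fixed

Let $x\in X_j$, and let $\mathcal B$ be a basis of the linear space parallel to $X_j$. The vectors of $\mathcal B$ vanish outside $J$. A coalition $S$ is not fixed if and only if $\alpha(S)\ne0$ for some $\alpha\in\mathcal B$. This way of treating the subspace is used in [9], and in modular form in [17].

With Lemma 8 we compute the following *candidates*.

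1. For distinct $a,b\in J$, a coalition $S_{ab}$ of minimum excess among those that contain $a$ and not $b$.
2. The coalitions $S_{ab}\cup\{b\}$.
3. The coalitions $T_0\cup\{a\}$ for $a\in J$, where $T_0$ has minimum excess among the subsets of $N\setminus J$.
4. For $\alpha\in\mathcal B$ and $b\in J$, the support of the term given by Lemma 8(ii).

Coalitions made of an optimal solution and one extra player also appear in [11,19]. Here they have a second use: they dominate the terms whose label is non-zero only because a player is repeated.

**Lemma 9** *Among the coalitions that are not fixed on $X_j$, the minimum excess is attained by a candidate.*

*Proof* Let $S$ attain this minimum, and let $\Delta=e(x,S)$. We look for a candidate that is not fixed and has excess at most $\Delta$.

The coalition $S$ splits $J$. If no coalition splitting $J$ is fixed, take $S_{ab}$ with $a\in J\cap S$ and $b\in J\setminus S$. So assume that Lemma 6 applies.

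We claim that it is enough to prove
$$\Delta\ge\bar\epsilon+x(b)\quad\text{for some }b\in J. \tag{5}$$
Indeed, Lemma 6(ii) gives a player $a\in J$ with $e(x,S_{ab})\le\bar\epsilon$. By monotonicity and (5), both $S_{ab}$ and $S_{ab}\cup\{b\}$ have excess at most $\Delta$. They cannot both be fixed, since $x(b)$ is not constant on $X_j$.

Let $T\subseteq S$ be given by Lemma 7(ii), so that $\Delta=e(x,T)+x(S\setminus T)$. There are two cases.

- *$T$ is fixed.* Then $S\setminus T$ contains some $b\in J$, and $\Delta\ge e(x,T)+x(b)$. If $T\cap J=\emptyset$, the candidate $T_0\cup\{b\}$ is not fixed and has excess at most $\Delta$. Otherwise $T$ splits $J$, and Lemma 6(i) gives (5).

- *$T$ is not fixed.* Choose $\alpha\in\mathcal B$ with $\alpha(T)\ne0$, and choose $b'\in J\setminus S$. Let $z\cdot x-\gamma$ be the term found for $\alpha$ and $b'$, and let $U$ be its support. The term of $T$ is feasible for that problem. With Lemma 7(i) we get
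$$\Delta\ \ge\ z\cdot x-\gamma\ \ge\ e(x,U)+\sum_{a\in U}(z(a)-1)\,x(a). \tag{6}$$
If $U$ is not fixed, it is the required candidate. Otherwise $\alpha(U)=0\ne\alpha\cdot z$, so some $b\in J$ has $z(b)\ge2$. Then $U$ contains $b$ and not $b'$, hence it splits $J$. Now (6) and Lemma 6(i) give (5). □

### 5.3 Computation of the nucleolus

**Theorem 10** *Let $\mathbf v$ be a monotone game. Given a $(\min,+)$ circuit that computes its minimum excess for all $x\ge0$, the nucleolus can be computed in time polynomial in the size of the circuit.*

*Proof* With Lemma 9 in hand the argument is standard, cf. [19, Theorem 1]. By Lemma 8(i), each value $\mathbf v(S)$ can be computed and has polynomial length.

Write the constraints of the first $j$ programs together, with $\epsilon_1,\dots,\epsilon_j$ as variables. This system has at most $2|N|$ variables, coefficients $0,\pm1$, and right-hand sides that are values of $\mathbf v$. Successive maximization selects its face $X_j\times\{(\epsilon_1,\dots,\epsilon_j)\}$, which contains a vertex. Hence all the numbers $\epsilon_j$ have length bounded by one polynomial.

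Assume that $\epsilon_1,\dots,\epsilon_j$ and the affine hulls of $X_0,\dots,X_j$ are known. To separate a point $(x,\epsilon)$ in (4), first test whether $x\in X_0$. Then apply Lemma 9 to $X_i$ for $i=0,\dots,j$, in this order. Compare the minimum with $\epsilon_{i+1}$ if $i<j$, and with $\epsilon$ if $i=j$. Stop at the first violated inequality. When stage $i$ is reached we know that $x\in X_i$, as the lemma requires.

By Sub-section 2.3 we obtain $\epsilon_{j+1}$ and the affine hull of $X_{j+1}$ in polynomial time. There are at most $|N|$ stages. □

**Remark 11** The quantity $\bar\epsilon+x(b)$ in (5) matters even for one commodity. Take reward $1$, zero costs, and the arcs $su,ut,sw,wt,uw$. Then $\epsilon_1=-1/2$.

In Sub-section 6.3.1 of the manuscript version of [3], only $x(b)\ge0$ is imposed on single arcs while $\epsilon\le0$. In this example that procedure returns $(\frac12,0,0,\frac12,0)$. The allocation $(\frac13,\frac16,\frac16,\frac13,0)$ has the same minimum excess, attained only by the two paths of length two, with or without $uw$. For the first vector the coalition $\{su,ut,sw\}$ attains it as well. So the first vector is not the nucleolus, and the coalitions formed by a tight path and one more arc have to be kept.

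## 6 Hard cases

We need a condition under which the emptiness of the core can be read from the nucleolus.

**Lemma 12** *Let $\mathbf v$ be a monotone game where every single player has value zero. Let $d$ be a player, and set $w(a)=\mathbf v(N)-\mathbf v(N\setminus\{a\})$ for $a\ne d$. Assume that*
$$\mathbf v(N)-\mathbf v(S)\ge w(N\setminus S)\quad\text{whenever } d\in S. \tag{7}$$
*Then the nucleolus $x$ satisfies $x(a)\le w(a)$ for all $a\ne d$ if and only if $\mathbf v(S)\le w(S)$ for all $S$ not containing $d$.*

*Proof* By Lemma 5 the two versions of the nucleolus coincide.

Suppose that the second condition holds. Pay $w(a)$ to each $a\ne d$, and the remainder to $d$. By (7) this allocation is in the core. So the nucleolus is in the core, and the inequality for $N\setminus\{a\}$ gives $x(a)\le w(a)$.

Suppose that the first condition holds. By (7), every coalition containing $d$ has non-negative excess. If $\varphi(x)<0$, a small transfer from $d$ to every other player would increase $\varphi$. Hence $\mathbf v(S)\le x(S)\le w(S)$ whenever $d\notin S$. □

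**Theorem 13** *(i) For the games (1), computing the nucleolus is NP-hard when $k$ is part of the input. Under ETH it cannot be done in time $f(k)L^{o(k)}$, for any computable $f$.*

*(ii) Computing the nucleolus is NP-hard for a sum of three shortest path games on the same arcs, with different cost vectors.*

*(iii) It is NP-hard for one shortest path game where each player owns at most three arcs.*

*Proof* We reduce from the problem of deciding whether a simple graph $H$ has a clique of size $h\ge2$. This problem is NP-hard, and under ETH it has no $f(h)|H|^{o(h)}$ algorithm [6]. Assume that $H$ has an edge and at least $h$ nodes.

(i) Consider a grid with cells $(i,j)$, $1\le i,j\le h$. An ordered pair $(u,u')$ of nodes of $H$ is *admissible* for a diagonal cell if $u=u'$, and for any other cell if $uu'$ is an edge. For each cell and each admissible pair create two *cell arcs*. No two cell arcs have a common end. Let $E$ be the set of cell arcs, and let $p=|E|$.

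For row $i$ create terminals $s_i,t_i$, and nodes $[i,u,j]$ for each node $u$ of $H$ and $0\le j\le h$. Add arcs from $s_i$ to $[i,u,0]$ and from $[i,u,h]$ to $t_i$. For each cell arc of $(i,j)$ with first component $u$, add an arc from $[i,u,j-1]$ to its tail, and an arc from its head to $[i,u,j]$. These are the *row arcs*. Define the *column arcs* in the same way, using second components and terminals $s_{h+j},t_{h+j}$.

Every row arc and column arc is present in two parallel copies. All arcs so far have cost zero. Each of the $2h$ pairs of terminals has reward $R=h/2+1/(4h)$.

After a cell $(i,j)$, a path can only visit $(i,j+1)$ or $(i+1,j)$. So a path for row $i$ uses one cell arc in each cell of that row, all with the same first component. The analogous statement holds for columns.

Now add one more commodity. Order the cell arcs as $e_1,\dots,e_p$ by non-increasing $i+j$. Add an arc $d=(s_0,o)$ of cost zero. Add $p+1$ *links*: from $o$ to the tail of $e_1$, from the head of each $e_l$ with $l<p$ to the tail of $e_{l+1}$, and from the head of $e_p$ to $t_0$. Each link has two parallel copies of cost $M=h^2+1$. Parallel to each cell arc add a *bypass* of cost $1$. The reward of $(s_0,t_0)$ is $(p+1)M+p$. Thus $k=2h+1$.

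The links are too expensive for the rows and columns. Without links one cannot go from $e_l$ to a later cell arc. Hence every $s_0t_0$-path uses a copy of each link, and so it uses every $e_l$ or its bypass. The value $\mathbf v_0$ of this commodity therefore satisfies $\mathbf v_0(N)=p$ and $\mathbf v_0(S)\le|S\cap E|$. Also $\mathbf v_0(S)=0$ if $d\notin S$.

Deleting one arc does not change the value of a row or a column. Deleting an arc other than $d$ lowers $\mathbf v_0$ by $1$ if it is a cell arc, and by $0$ otherwise. So $w$ is the incidence vector of $E$, and (7) holds. By Lemma 12, it remains to show that $H$ has a clique of size $h$ if and only if $\mathbf v(S)>|S\cap E|$ for some $S$ not containing $d$.

A clique $u_1,\dots,u_h$ gives such a coalition. Take one cell arc with the pair $(u_i,u_j)$ in each cell $(i,j)$, and all row and column arcs. Then $|S\cap E|=h^2$ and $\mathbf v(S)=h^2+1/2$.

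Conversely, let $S$ be such a coalition. Suppose that $y$ rows and $y'$ columns have positive value in $S$, so $y+y'>0$. Choose shortest paths in $S$ for them. Let $Y$ be the set of cell arcs that are used or bypassed by these paths. Their total cost plus $|S\cap E|$ is at least $|Y|$. Therefore
$$h(y+y')-yy'\ \le\ |Y|\ <\ R(y+y')\ \le\ \frac h2(y+y')+\frac12 .$$
This gives $y(h-y')+y'(h-y)<1$. Hence $y=y'=h$ and $|Y|=h^2$, so $Y$ has exactly one arc in each cell.

Let $u_i$ be the node chosen by row $i$, and $u'_j$ the node chosen by column $j$. Then $(u_i,u'_j)$ is admissible for $(i,j)$. Thus $u_i=u'_i$ for all $i$, and these nodes form a clique.

(ii) For $1\le i<h$, add a row arc $(t_i,s_{i+1})$ and a column arc $(t_{h+i},s_{h+i+1})$, each in two copies. The first game is $\mathbf v_0$, with a cost above its reward on the new arcs. The second game has terminals $s_1,t_h$ and reward $hR$. Its cost is $0$ on row arcs and cell arcs, $1$ on bypasses, and $M$ elsewhere. The third game is defined in the same way for the columns.

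A profitable path of the second game traverses all rows, and one of the third game traverses all columns. The proof of (i) applies, with $y,y'\in\{0,h\}$.

(iii) Form three disjoint networks, each with its own copy of the cell arcs. The first has $d$, the bypasses, and the links, now of cost zero. The second has the row arcs of (ii), and the third has the column arcs of (ii). Add two copies of each of $(s_0,s_1)$, $(t_h,s_{h+1})$ and $(t_{2h},t_0)$, with costs $p$, $0$ and $0$. The three copies of a cell arc have one owner, and every other arc is a player. The reward of $(s_0,t_0)$ is $p+h^2+1/2$.

Then $\mathbf v(N)=p+h^2+1/2$ and $\mathbf v(S)\le|S\cap E|+h^2+1/2$. Again $w$ is the incidence vector of $E$, and (7) holds. A coalition without $d$ has value $h^2+1/2$ if it can traverse all rows and columns, and zero otherwise. This is possible with at most $h^2$ players of $E$ exactly when $H$ has a clique of size $h$. Lemma 12 completes the proof. □

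## 7 Complexity

Theorem 4 builds a circuit in time $(kn)^{O(k\log k)}L^{O(1)}$, and Theorem 10 takes time polynomial in its size. For the games (1) there are fewer than $2^k$ contracts, and this factor is absorbed in the bound.

A smaller circuit exists if the commodities of each contract have a common origin $s$. We use the send-and-split recursion of [10]. A state is a pair $(u,I)$, where $u$ is a node and $I$ is a non-empty set of commodities. It costs nothing if $t_i=u$ for all $i\in I$. Otherwise we either divide $I$ into two non-empty parts, or move along an arc $a$ leaving $u$ and pay $x(a)+g_a(\sum_{i\in I}q_i)$. We start at $s$ with all commodities.

As in Theorem 4, every resolution pays at least $x(S)$ plus the cost of a routing available to some coalition $S$. Conversely, the paths in Lemma 1 can be taken from one shortest path arborescence. Following it gives a resolution of depth at most $n+k$ that pays for each arc once. This circuit has size $3^kL^{O(1)}$. We obtain our main result.

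**Theorem 14** *The nucleolus of a $k$-commodity game with $n$ nodes and input length $L$ can be computed in time $(kn)^{O(k\log k)}L^{O(1)}$, whether or not the core is empty. If the commodities of each contract have a common origin, it can be computed in time $2^{O(k)}L^{O(1)}$.*

We leave open whether the factor $\log k$ in the exponent is needed, and the complexity for a sum of two shortest path games with different cost vectors.
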